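# Toeplitz Hashing Extracts Almost All the Min-Entropy with Santha–Vazirani Seeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known security bound for Toeplitz hashing of an $n$-bit input loses $\Omega(n)$ key bits once the seed bits have a constant bias. We show that this loss is unnecessary. Suppose that the seed is independent of the source and the eavesdropper, and that each seed bit takes both values with probability at least $\eta$ given the earlier bits. Then ordinary and modified Toeplitz hashing extract $k-O(\eta^{-1}\log n\log(n/\epsilon))$ bits with error $\epsilon$ from every source of min-entropy $k$, against quantum side information. Each seed bit that violates the condition costs at most one further key bit. For the modified Toeplitz matrix, this cost is tight, and for $\eta\le1/4$ our error exponent is tight up to a constant factor.

Since $\eta$ may be very small, the result also gives short seeds. For fixed $\delta>0$ and $\log(1/\epsilon)=o(n)$, the XOR of $O(\log(n/\epsilon))$ random shifts of the input extracts $k-\delta n$ bits. The proof rests on a new inequality for Schatten norms with a biased random sign.

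## I. Introduction

Privacy amplification turns a partially secret string into a shorter, almost perfectly secret key by applying a hash function chosen with a public random seed. In quantum key distribution and quantum random number generation, the usual choice is a Toeplitz matrix, which the fast Fourier transform applies in $O(n\log n)$ operations. Its security follows from the leftover hashing lemma [3]–[5], which assumes about $n$ uniform seed bits.

Hayashi and Tsurumaru [1] identified two difficulties with this assumption. The seed is long, and physical generators do not produce uniform bits. For the first, they constructed dual universal hash functions with about $\min(m,n-m)$ seed bits, where $m$ is the key length. For the second, they proved that a $d$-bit seed of min-entropy $h$ can be used if the key is shortened by $d-h$ bits. This penalty is linear in $n$ for any constant bias. It leaves no key at all when the entropy rates of the source and the seed add up to less than one.

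The purpose of this paper is to remove the penalty without changing the hash function. We show that, up to lower-order terms, one pays only for the seed bits that are *almost determined* by their predecessors. In particular, a Santha–Vazirani seed [2] of any constant bias gives the same asymptotic key rate as a uniform seed. The seed must be independent of the source and the eavesdropper, possibly after conditioning on a classical variable. The source is arbitrary.

For example, let $n=10^8$ and $\epsilon=2^{-100}$, and let each seed bit have conditional probability between $1/4$ and $3/4$. The bound of [1] gives up more than $5.8\times10^7$ key bits. Ours gives up $30{,}000$.

The same theorem addresses the length of the seed. It permits seeds that consist almost entirely of zeros, and such seeds have short descriptions.

**Table I.** Hash functions secure against quantum side information, all with complexity $O(n\log n)$. Here $k$ is the min-entropy of the input, and $\delta>0$ is fixed. The fourth row assumes $\log(1/\epsilon)=o(n)$.

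| Hash function | Seed | Entropy loss $k-m$ |
|---|---|---|
| Modified Toeplitz, bound of [1] | $n-1$ bits, $\eta$-Santha–Vazirani | $(n-1)\log(2-2\eta)+2\log\frac1\epsilon$ |
| Modified Toeplitz, Corollary 1 | the same | $O(\eta^{-1}\log n\log\frac n\epsilon)$ |
| Functions of [1] | $\min(m,n-m)+O(\log\frac n\epsilon)$ uniform bits | $O(\log\frac n\epsilon)$ |
| XOR of shifts, Corollary 2 | $O(\log n\log\frac n\epsilon)$ uniform bits | $\delta n$ |
| Concatenation, Corollary 3 | $O(\sqrt{n\log(n/\epsilon)}\,\log n)$ uniform bits | $2\log\frac1\epsilon+4$ |

The relation to earlier work is as follows.

1. Vazirani [6] used convolution to extract from two Santha–Vazirani sources. For two general sources, the bilinear constructions in [1], [7] need entropy rates that add up to more than one. Other two-source and multi-source extractors [8]–[10] handle weak seeds more general than ours, but they are different and more elaborate functions. We know of no earlier bound for Toeplitz hashing of arbitrary sources that avoids a linear loss under constant bias, even without side information.

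2. Bogdanov and Guo [11] proved that sparse matrices with independent entries extract from classical sources. In our matrices, all rows are shifts of one sequence.

3. Trevisan's extractor is quantum-proof with a polylogarithmic seed at inverse-polynomial error [12]. Doron and Ribeiro [13] obtained $O(\log(n/\epsilon))$ seed bits in nearly linear time for classical side information. Cheng and Wu [14] obtained this seed length against quantum side information, in polynomial time and at constant entropy rates. Those seeds are shorter than ours. Corollary 2 shows that a short seed is already possible within the Toeplitz family.

The proof uses the fact that an entry of a Toeplitz matrix lies on a later diagonal than every other entry in the rectangle between it and the upper right corner. This triangular structure also underlies the usual proof of universality [3]. We use it to show that each output bit is nearly uniform given all the earlier output bits, although they were computed from almost the same seed bits.

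A reader interested only in the classical case may treat the operators $\rho_a$ below as probabilities.

Sections II and III introduce the hash functions and the security criterion. Section IV proves the main theorem. Section V derives the short-seed constructions, and Section VI gives lower bounds. The matrix inequality is proved in the Appendix.

## II. Toeplitz hash functions and their seeds

### A. Hash functions

Let $m,N\ge1$ and $d=m+N-1$. For $r=(r_1,\dots,r_d)\in\mathbb F_2^d$, define the $m\times N$ Toeplitz matrix $T(r)_{ij}=r_{i-j+N}$. We study

$$
f_r(z,x):=z+T(r)x,\qquad (z,x)\in\mathbb F_2^m\times\mathbb F_2^N. \tag{1}
$$

This is the *modified* Toeplitz hash function, with input length $n=m+N$. The *ordinary* Toeplitz hash function is the case $z=0$ and $n=N$. Our security bounds hold for all sources $(Z,X)$, so they cover both.

The dual of (1) has the matrix $(T(r)^{\mathsf T}\mid I_N)$. Reversing the rows and columns of $T(r)^{\mathsf T}$ gives a matrix of the same form, with $m$ and $N$ exchanged. Hence the bounds also apply to the dual function with the same seed.

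### B. Predictable seed bits

**Definition 1.** Let $0<\eta\le1/2$, and let $R$ be a random seed in $\mathbb F_2^d$. Position $l$ is *$\eta$-predictable* at $r$ if

$$
\min_{c\in\{0,1\}}\Pr[R_l=c\mid R_{<l}=r_{<l}]<\eta .
$$

We write $\nu_\eta(r)$ for the number of such positions. The seed is *$\eta$-Santha–Vazirani* if $\nu_\eta(R)=0$ with probability one.

Whether position $l$ is predictable depends only on $r_{<l}$. The bits of a Santha–Vazirani seed need not be independent, and the bias of each may depend arbitrarily on the past.

## III. Security of privacy amplification

### A. Notation

The symbol $\log$ denotes the binary logarithm, and $\|B\|_p=(\operatorname{Tr}|B|^p)^{1/p}$. The source $A$ and the eavesdropper's finite-dimensional system $E$ are in a state

$$
\rho_{AE}=\sum_a|a\rangle\langle a|\otimes\rho_a .
$$

The min-entropy $H_{\min}(A|E)$ is the supremum of all $k$ for which some positive definite state $\sigma$ satisfies $\rho_a\le2^{-k}\sigma$ for every $a$.

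For $0<s<1$ and $p=1+s$, put $\tilde\rho_a=\sigma^{-s/2p}\rho_a\sigma^{-s/2p}$. The sandwiched conditional Rényi entropy is

$$
H_{1+s}(A|E):=\sup_\sigma\Big(-\frac1s\log\sum_a\|\tilde\rho_a\|_p^p\Big).
$$

If $\rho_a\le2^{-k}\sigma$, then operator monotonicity gives $\tilde\rho_a^{\,s}\le2^{-ks}\sigma^{s/p}$, so $\|\tilde\rho_a\|_p^p\le2^{-ks}\operatorname{Tr}\rho_a$. Therefore

$$
H_{1+s}(A|E)\ge H_{\min}(A|E). \tag{2}
$$

### B. Security criterion

For a fixed seed $r$, let

$$
e(r):=\big\|\rho_{f_r(A)E}-2^{-m}I\otimes\rho_E\big\|_1\le2 .
$$

Unless stated otherwise, $R$ is independent of $AE$. Then $\mathrm E_R\,e(R)$ is the $L_1$ distance from an ideal key when the eavesdropper is also given $R$. We call $f_R$ a *$(k,\epsilon)$-quantum strong extractor* if this distance is at most $\epsilon$ whenever $H_{\min}(A|E)\ge k$.

### C. The bound from universality

For the modified Toeplitz matrix, [1, Appendix B] gives

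$$
\mathrm E_R\,e(R)\le2^{(m-k+d-H_{\min}(R))/2}. \tag{3}
$$

The linear loss in (3) cannot be avoided by improving the universality constants. Suppose that the seed bits are independent and equal to one with probability $\eta$. A given column of $T(R)$ vanishes with probability $(1-\eta)^m$, and a given row vanishes with probability $(1-\eta)^N$. Thus the constants of almost universality and almost dual universality are at least $(2-2\eta)^m$ and $(2-2\eta)^N$, respectively.

## IV. Security analysis with non-uniform random seeds

### A. An inequality for a biased sign

For Hermitian matrices $B,C$ and $p=1+s$, the triangle inequality gives

$$
\|B\pm C\|_p^p\le2^s\big(\|B\|_p^p+\|C\|_p^p\big). \tag{4}
$$

For a uniformly random sign, the Clarkson–McCarthy inequality [18] removes the factor $2^s$ on average. The next lemma shows that a biased sign removes almost all of it when $s$ is small compared with $\eta$.

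**Lemma 1.** *Let $0<\eta\le1/2$, $L\ge3$, $s=\eta/(3L)$ and $p=1+s$. For all Hermitian matrices $B,C$ of the same size and all $\theta\in[\eta,1-\eta]$,*

$$
\theta\|B+C\|_p^p+(1-\theta)\|B-C\|_p^p\le(1+s2^{-L})\big(\|B\|_p^p+\|C\|_p^p\big).
$$

The proof is in the Appendix. The exponentially small factor $2^{-L}$ is essential. Simply mixing (4) with the Clarkson–McCarthy inequality gives a factor $1+\Theta(s)$, which would again cost a linear number of key bits.

### B. Main theorem

**Theorem 1.** *Let $0<\eta\le1/2$, $L\ge3$, $s=\eta/(3L)$ and $t\ge0$. Let $A=(Z,X)$ be any source with quantum side information $E$, and let $R$ be any seed independent of $AE$. Then the hash function (1) satisfies*

$$
\mathrm E_R\,e(R)\le2\Pr[\nu_\eta(R)>t]+m\,2^{-\frac{s}{1+s}\left(H_{1+s}(A|E)-m-t-N2^{-L}\log\mathrm e\right)}. \tag{5}
$$

We iterate Lemma 1 over coordinates, as is done in matrix hypercontractivity [19]. The passage from Schatten norms to the trace distance follows Dupuis [17].

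*Proof.* Reverse the order of the coordinates of $x$, so that the $i$th output bit is

$$
K_i=z_i+\sum_{j=1}^Nr_{i+j-1}x_j .
$$

Put $p=1+s$. Fix a positive definite state $\sigma$, and define $H$ by $\sum_a\|\tilde\rho_a\|_p^p=2^{-sH}$.

*Step 1: reduction to one output bit.* Replace the output bits by uniform bits one at a time, starting with the last. The triangle inequality gives $e(r)\le\sum_{i=1}^me_i(r)$, where

$$
e_i(r):=\sum_{u\in\mathbb F_2^{i-1}}\Big\|\sum_{a:\,K_{<i}(a)=u}(-1)^{K_i(a)}\rho_a\Big\|_1 .
$$

Fix $i$ for Steps 2 and 3.

*Step 2: summing over one column at a time.* For $0\le j\le N$ and $1\le h\le i$, define the partial output

$$
K_h^{(j)}:=z_h+\sum_{j'\le j}r_{h+j'-1}x_{j'} .
$$

For $u\in\mathbb F_2^{i-1}$ and $x_{>j}\in\mathbb F_2^{N-j}$, define the Hermitian matrix

$$
W_j(u,x_{>j}):=\sum_{z,\,x_{\le j}:\;K^{(j)}_{<i}=u}(-1)^{K_i^{(j)}}\tilde\rho_{z,x},
$$

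and set

$$
\Phi_j:=\sum_{u,\,x_{>j}}\|W_j(u,x_{>j})\|_p^p .
$$

These quantities depend on the seed only through $r_1,\dots,r_{i+j-1}$.

Each $W_0(u,x)$ is a signed sum of $2^{m-i+1}$ matrices $\tilde\rho_a$, and each $a$ occurs in exactly one such sum. By convexity,

$$
\Phi_0\le2^{s(m-i+1)}2^{-sH}. \tag{6}
$$

Hölder's inequality and $\operatorname{Tr}\sigma=1$ give $\|\sigma^{s/2p}W\sigma^{s/2p}\|_1\le\|W\|_p$ for every $W$. Hence $e_i(r)\le\sum_u\|W_N(u)\|_p$. This sum has $2^{i-1}$ terms, so

$$
e_i(r)^p\le2^{s(i-1)}\Phi_N. \tag{7}
$$

*Step 3: the effect of one seed bit.* Let $1\le j\le N$, and put $l=i+j-1$ and $c=(r_j,\dots,r_{l-1})\in\mathbb F_2^{i-1}$. Splitting the sum according to the value of $x_j$ gives

$$
W_j(u,x_{>j})=W_{j-1}(u,0,x_{>j})+(-1)^{r_l}\,W_{j-1}(u+c,1,x_{>j}). \tag{8}
$$

Both $c$ and all the matrices $W_{j-1}$ are determined by $r_{<l}$. Thus $r_l$ enters (8) only through the displayed sign. As $(u,x_{>j})$ varies, every matrix counted in $\Phi_{j-1}$ appears on the right of (8) exactly once.

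If position $l$ is not $\eta$-predictable, Lemma 1 therefore gives

$$
\mathrm E[\Phi_j\mid R_{<l}]\le(1+s2^{-L})\Phi_{j-1}.
$$

If it is predictable, (4) gives $\Phi_j\le2^s\Phi_{j-1}$.

Let $\mu_j$ count the predictable positions among $i,\dots,i+j-1$, with $\mu_0=0$. This count is determined by $R_{<l}$. In both cases,

$$
\mathrm E\big[2^{-s\mu_j}\Phi_j\mid R_{<l}\big]\le(1+s2^{-L})\,2^{-s\mu_{j-1}}\Phi_{j-1}.
$$

Iterate this inequality, and use (6), (7) and $\mu_N\le\nu_\eta(R)$. We obtain

$$
\mathrm E_R\big[2^{-s\nu_\eta(R)}e_i(R)^p\big]\le(1+s2^{-L})^N2^{s(m-H)}\le2^{s(m-H+N2^{-L}\log\mathrm e)}. \tag{9}
$$

*Step 4: conclusion.* By (9) and Jensen's inequality,

$$
\mathrm E_R\big[\mathbf 1\{\nu_\eta(R)\le t\}\,e_i(R)\big]\le2^{\frac sp(m+t-H+N2^{-L}\log\mathrm e)}.
$$

Sum over $i$, use $e(r)\le2$ on the event $\nu_\eta(R)>t$, and take the supremum of $H$ over $\sigma$. This proves (5). ∎

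### C. Santha–Vazirani seeds

**Corollary 1.** *Suppose that $\nu_\eta(R)\le t$ with probability one, and that $\Delta:=k-m-t$ satisfies $0<\Delta\le N$. Then $f_R$ is a $(k,\epsilon)$-quantum strong extractor with*

$$
\epsilon=m\,2^{-\eta\Delta/(4\log(8N/\Delta))}. \tag{10}
$$

*In particular, with an $\eta$-Santha–Vazirani seed and a target error $\epsilon\le1/2$, it suffices that*

$$
k-m\ge4\eta^{-1}\log(8N)\log(m/\epsilon).
$$

*Proof.* Apply (2) and (5) with $L=\log(8N/\Delta)\ge3$. Then $N2^{-L}\log\mathrm e<0.181\Delta$. Since $\eta\le L/6$,

$$
\frac{s}{1+s}=\frac{\eta}{3L+\eta}\ge\frac{6\eta}{19L}.
$$

Now $0.819\cdot6/19>1/4$ gives (10). The last assertion follows because $\Delta\ge1$ there, and no source has $k-m>N$. ∎

The example in the Introduction follows from (10) with $\eta=1/4$, $\Delta=30{,}000$ and $m,N\le10^8$.

**Remark 1.** Independence is needed only conditionally on a classical variable $\Lambda$ known to the eavesdropper. Suppose that, given each value of $\Lambda$, the seed is independent of $AE$ and $\eta$-Santha–Vazirani. Apply (5) for each value, with the same $L$. By (2), the bound is at most a constant times $(2^{-H_{\min}})^{s/(1+s)}$. The guessing probability $2^{-H_{\min}}$ averages over $\Lambda$, so concavity gives (10) whenever $H_{\min}(A|E\Lambda)\ge k$. Santha–Vazirani sources with such classical side information are the standard resource in randomness amplification [15], [16].

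**Remark 2.** Taking $Z=g(X)$ shows that $g(x)+T(R)x$ obeys the same bounds for every fixed function $g$, linear or not.

## V. Random hash functions with shorter seeds

### A. The XOR of a few shifts

Let $D=2^{\lceil\log d\rceil}$. Choose $J_1,\dots,J_w$ independently and uniformly from $\{1,\dots,D\}$. For $l\le d$, let $R_l$ be the parity of the number of occurrences of $l$.

This uses $w\lceil\log d\rceil$ uniform bits. The product $T(R)x$ is the XOR of $w$ shifted copies of $x$, padded with zeros and cut to length $m$. It can be computed with $O(mw)$ bit operations or by the fast Fourier transform.

**Corollary 2.** *Let $1\le w\le d/2$ and $0<\Delta=k-m\le N$. With this seed, $f_R$ is a $(k,\epsilon)$-quantum strong extractor with*

$$
\epsilon=\mathrm e\sqrt w\;m\;2^{-w\Delta/(16d\log(8N/\Delta))}. \tag{11}
$$

*Proof.* Replace the number of draws by a Poisson variable of mean $w$. The occurrence counts become independent Poisson variables of mean $w/D$. The seed bits are then independent, with

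$$
\frac12\ge\Pr[R_l=1]=\frac{1-\mathrm e^{-2w/D}}2\ge\frac{w}{2D}\ge\frac{w}{4d}.
$$

Corollary 1 applies with $\eta=w/(4d)$ and $t=0$. The Poisson variable equals $w$ with probability at least $1/(\mathrm e\sqrt w)$. Since $e(r)\ge0$, conditioning on this event multiplies the bound by at most $\mathrm e\sqrt w$. ∎

For $\Delta=\delta n$, it suffices to take

$$
w=O\big(\delta^{-1}\log(8/\delta)\log(n/\epsilon)\big),
$$

provided that this is at most $d/2$. The proviso holds for large $n$ if $\delta$ is fixed and $\log(1/\epsilon)=o(n)$.

### B. Concatenation with an almost universal hash function

The entropy left over by Corollary 2 can be extracted by a second function whose seed is proportional to its own output length.

**Corollary 3.** *Let $0<\epsilon\le1/2$ and $m+2\log(1/\epsilon)+4\le k\le n$. There is an explicit linear $(k,\epsilon)$-quantum strong extractor from $n$ to $m$ bits with*

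$$
O\big(\sqrt{n\log(n/\epsilon)}\,\log n\big)
$$

*uniform seed bits and complexity $O(n\log n)$, counted in fast-Fourier-transform operations as in [1].*

*Proof.* Put $\Delta=\lceil\sqrt{n\log(n/\epsilon)}\log n\rceil$, $m_1=\max(0,m-\Delta)$ and $m_2=m-m_1$.

If $m_1>0$, extract $m_1$ bits $K'$ by Corollary 2 with the ordinary Toeplitz matrix. Error $\epsilon/2$ is reached with $w=O(\sqrt{n\log(n/\epsilon)})$. If this $w$ exceeds $d/2$, the claimed seed length is $\Omega(n)$, and a uniformly random Toeplitz matrix proves the corollary.

For the remaining bits we use the function of [5]. Let $b$ be the least integer of the form $2\cdot3^j$ with $b\ge m_2+\log(16n/\epsilon^2)$. The irreducible polynomial $y^b+y^{b/2}+1$ defines $\mathbb F_{2^b}$. Regard the input as a polynomial $a(\cdot)$ over this field, and output the first $m_2$ bits of $v\,a(u)$ for uniform $u,v\in\mathbb F_{2^b}$. The collision probability is at most

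$$
2^{-m_2}+n2^{-b}\le(1+\epsilon^2/16)2^{-m_2}.
$$

We use the following consequence of [1, Lemma 4] and the comparison of the $L_1$ and $L_2$ criteria preceding it. Suppose the collision probability is at most $(1+\xi)2^{-m_2}$. Suppose also that a state $\tau$ of the side information $E'$ satisfies $\rho_{E'}\le2\tau$ and $\rho_a\le2^{-k'}\tau$ for all $a$. Then the error is at most $\sqrt{2\xi+2^{m_2-k'}}$.

Fix the first seed and take $E'=K'E$. Let $\sigma$ witness $H_{\min}(A|E)\ge k$, and let $\tau$ be the average of $\rho_{E'}$ and $2^{-m_1}I\otimes\sigma$. The hypotheses hold with $k'=k-m_1-1$, so the second error is at most

$$
\sqrt{\epsilon^2/8+\epsilon^2/8}=\epsilon/2 .
$$

The two errors add. The second function uses $2b=O(\Delta)$ seed bits and $O(n/b+1)$ field multiplications, where $b=O(n)$. ∎

For $\epsilon=2^{-\beta n^\gamma}$ with $\gamma<1$, the seed in Corollary 3 has length $o(n)$. The constructions of [1] need a seed of linear length at every key rate strictly between zero and one.

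## VI. Optimality results

Both penalties in Corollary 1 are present even without side information.

**Theorem 2.** *Consider the modified Toeplitz hash function with trivial $E$.*

*(i) Let $0<\eta\le1/4$, let $1\le v\le N/4$ be an integer, and put $\Delta=\log\binom Nv-1$. There are an $\eta$-Santha–Vazirani seed and a source of min-entropy $m+\Delta$ such that*

$$
\mathrm E_R\,e(R)\ge2^{-20\eta\Delta/\log(8N/\Delta)}.
$$

*(ii) Fix any $t$ of the first $N$ seed bits to zero, and let the other bits be independent and uniform. There is a source of min-entropy $m+t-1$ for which $e(R)\ge1$ always.*

*Proof.* In both cases, let $Z_1=0$ and let $Z_2,\dots,Z_m$ be uniform and independent of $X$. The distance $e(r)$ is at least the absolute value of the bias $\mathrm E(-1)^{K_1}$ of the first output bit.

(i) Let the seed bits be independent and equal to one with probability $\eta$. Let $X$ be uniform over strings of Hamming weight $v$. Averaging also over the seed gives

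$$
\mathrm E(-1)^{K_1}=(1-2\eta)^v\ge2^{-4\eta v}.
$$

Since $\binom Nv\ge(N/v)^v$ and $\log(N/v)\ge2$, we have $\Delta\ge\frac v2\log(N/v)\ge v$. Consequently,

$$
\log(8N/\Delta)\le\tfrac52\log(N/v).
$$

These inequalities give $v\le5\Delta/\log(8N/\Delta)$, which proves (i).

(ii) Let $X$ be uniform on the $t$ coordinates that the first row multiplies by the fixed seed bits, and zero elsewhere. Then $K_1=0$. ∎

Part (i) matches the exponent of (10), including its logarithmic denominator, up to a constant factor. Part (ii) shows that one key bit per predictable seed bit is the correct cost. It also shows that a guarantee on the total min-entropy of the seed, or on the entropy of its blocks, cannot replace our hypothesis.

The min-entropy of the seed can itself be of optimal order. Let $\Delta=\delta n$ with $\delta$ fixed and $\log(1/\epsilon)=o(n)$. Corollary 1 permits independent seed bits with $\eta=O(\log(n/\epsilon)/n)$, for which $H_{\min}(R)=O(\log(n/\epsilon))$.

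Conversely, every linear hash function needs $H_{\min}(R)\ge\log(1/\epsilon)$ when $k\le n-1$. To see this, choose a source on which the first output bit vanishes for the most likely seed. The two bounds agree up to a constant factor when $\epsilon\le1/n$.

## VII. Conclusion

We have shown that Toeplitz hashing tolerates Santha–Vazirani seeds of any constant bias with no loss of asymptotic key rate, for arbitrary sources and quantum side information. Existing implementations can use this bound unchanged, provided that the seed bits fill the diagonals in the order in which they are generated. Very sparse seeds also suffice, which gives a quantum-proof extractor consisting only of shifts and XORs.

The results do not cover seeds that depend on the source beyond the conditional independence of Remark 1. The XOR of shifts also has a larger entropy loss than universal hashing. For the modified Toeplitz matrix with independent sparse diagonals, Theorem 2 shows that this is unavoidable. We leave open whether the ordinary Toeplitz matrix does better with such seeds, and whether Theorem 1 extends to the finite-field hash functions of [1].

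## Appendix: Proof of Lemma 1

Let $\beta_i,\phi_i$ and $\gamma_j,\psi_j$ be the eigenvalues and orthonormal eigenvectors of $B$ and $C$, respectively. Define

$$
\omega_{ij}=|\langle\phi_i|\psi_j\rangle|^2,\qquad a_{ij}=\max(|\beta_i|,|\gamma_j|),\qquad b_{ij}=\min(|\beta_i|,|\gamma_j|).
$$

The use of the weights $\omega_{ij}$ to reduce a matrix problem to a scalar one follows Nussbaum and Szkoła [20]. Put $S=\|B\|_p^p+\|C\|_p^p$. Since $(\omega_{ij})$ is doubly stochastic,

$$
\sum_{i,j}\omega_{ij}a_{ij}^p\le S. \tag{12}
$$

We bound the possible gain from one sign and the loss from averaging both signs in terms of these same weights.

### A. The gain from one sign

For $\lambda>0$, let $c_\lambda(y)$ be $y$ clipped to $[-\lambda,\lambda]$. Define the Huber function

$$
h_\lambda(y):=\frac{c_\lambda(y)^2}{2\lambda}+|y-c_\lambda(y)|=\max_{|u|\le1}\Big(uy-\frac{\lambda u^2}2\Big).
$$

For Hermitian $Y_1,Y_2$, we claim that

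$$
\operatorname{Tr}h_\lambda(Y_1+Y_2)\le\frac{\|Y_1\|_2^2}{2\lambda}+\|Y_2\|_1. \tag{13}
$$

Indeed, with $U=c_\lambda(Y_1+Y_2)/\lambda$, the left side equals

$$
\operatorname{Tr}\big(UY_1-\lambda U^2/2\big)+\operatorname{Tr}UY_2 .
$$

Completing the square bounds the first term, and $\|U\|_\infty\le1$ bounds the second.

Apply (13) with $Y_1=c_\lambda(B)\pm c_\lambda(C)$ and $Y_2=B\pm C-Y_1$. The triangle inequality for $\|Y_2\|_1$ gives

$$
\begin{aligned}
\operatorname{Tr}h_\lambda(B\pm C)-\operatorname{Tr}h_\lambda(B)-\operatorname{Tr}h_\lambda(C)
&\le\lambda^{-1}\big|\operatorname{Tr}c_\lambda(B)c_\lambda(C)\big|\\
&\le\lambda^{-1}\sum_{i,j}\omega_{ij}\min(a_{ij},\lambda)\min(b_{ij},\lambda).
\end{aligned} \tag{14}
$$

Direct integration gives, for real $y$ and $a\ge b\ge0$,

$$
s(1-s^2)\int_0^\infty h_\lambda(y)\lambda^{s-1}\,d\lambda=|y|^p,
$$

$$
s(1-s^2)\int_0^\infty\min(a,\lambda)\min(b,\lambda)\lambda^{s-2}\,d\lambda=(1+s)ba^s-(1-s)b^p=:G(a,b).
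$$

In particular, $G(a,b)\ge0$. Integrating (14) against $s(1-s^2)\lambda^{s-1}$ yields

$$
\|B\pm C\|_p^p\le S+\sum_{i,j}\omega_{ij}G(a_{ij},b_{ij}). \tag{15}
$$

### B. The loss from averaging

Let $q=p/2\in(0,1)$. The map $Y\mapsto\operatorname{Tr}Y^q$ is concave on positive semidefinite matrices. Hence

$$
\tfrac12\big(\|B+C\|_p^p+\|B-C\|_p^p\big)\le\operatorname{Tr}(B^2+C^2)^q. \tag{16}
$$

For $\lambda>0$, put $P=B^2(\lambda+B^2)^{-1}$ and $Q=C^2(\lambda+C^2)^{-1}$. Then

$$
I+\frac{B^2+C^2}{\lambda}=\Big(I+\frac{B^2}\lambda\Big)(I-PQ)\Big(I+\frac{C^2}\lambda\Big). \tag{17}
$$

The eigenvalues of $PQ$ lie in $[0,1)$, so

$$
\ln\det(I-PQ)\le-\operatorname{Tr}PQ\le-\sum_{i,j}\omega_{ij}\Big(\frac{b_{ij}^2}{\lambda+b_{ij}^2}\Big)^2. \tag{18}
$$

With $\kappa=q\sin(\pi q)/\pi$, we have, for $y\ge0$,

$$
\kappa\int_0^\infty\ln(1+y/\lambda)\lambda^{q-1}\,d\lambda=y^q,\qquad
\kappa\int_0^\infty\Big(\frac y{\lambda+y}\Big)^2\lambda^{q-1}\,d\lambda=q(1-q)y^q .
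$$

The second identity follows by differentiating the first twice. Take the logarithm of the determinant in (17), insert (18), and integrate against $\kappa\lambda^{q-1}$. Since $q(1-q)=(1-s^2)/4$, inequality (16) gives

$$
\tfrac12\big(\|B+C\|_p^p+\|B-C\|_p^p\big)\le S-\frac{1-s^2}4\sum_{i,j}\omega_{ij}b_{ij}^p. \tag{19}
$$

### C. Combining the two bounds

The distribution $(\theta,1-\theta)$ is a mixture of the uniform distribution, with weight $2\eta$, and another distribution, with weight $1-2\eta$. Apply (19) to the first part and (15) to the second. Since $G\ge0$, the left side of Lemma 1 is at most

$$
S+\sum_{i,j}\omega_{ij}\big[(1+s)b_{ij}a_{ij}^s-Mb_{ij}^p\big],\qquad M:=1-s+\frac{\eta(1-s^2)}2 .
$$

For fixed $a$, the maximum of $(1+s)ba^s-Mb^p$ over $b\ge0$ is $sM^{-1/s}a^p$. It is attained at $b=aM^{-1/s}$.

Because $s\le\eta/9\le1/18$, we have $M\ge1+\eta/3\ge2^{\eta/3}$. Therefore

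$$
M^{-1/s}\le2^{-\eta/(3s)}=2^{-L}.
$$

Together with (12), this bounds the left side of Lemma 1 by $(1+s2^{-L})S$. ∎
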